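\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

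\begin{document}

\title{Optimal $H^\infty$ state feedback in Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R$ be a commutative unital semisimple symmetric complex Banach
algebra. For a regular plant over $R$, it is known that an $H^\infty$
bound which static state feedback can meet strictly at every point of
the maximal ideal space $M(R)$ can be met by a feedback over $R$. We
show that the corresponding statement for the nonstrict bound, which
concerns optimal feedbacks, holds if and only if $R=C(M(R))$. For
regular spatially invariant plants of finite range on $\mZ^d$, a
pointwise attained optimum is always attained by a static feedback in
a given even-weighted Wiener algebra if and only if $d=1$ and the
weight satisfies the Beurling--Domar condition. In particular, one
such plant on $\mZ^2$ has an optimal static feedback with a continuous
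symbol, but none with a summable convolution kernel.
\end{abstract}

\maketitle

\section{Introduction}

The $H^\infty$ state feedback problem starts from a {\em plant}
$\Sigma=(A,B,C,D_1,D_2,E)$ of complex matrices, describing the system
\begin{align*}
x'(t)&=Ax(t)+Bu(t)+Ew(t),\\
z(t)&=Cx(t)+D_1u(t)+D_2w(t),
\end{align*}
with state $x(t)\in\mC^n$, control $u(t)\in\mC^m$ and disturbance
$w(t)\in\mC^\ell$. A feedback $u=Fx$ is {\em stabilizing} if $A+BF$ is
stable, that is, has its spectrum in the open left half plane. Its
cost is the $H^\infty$ norm of
$$
G_F(s)=(C+D_1F)(sI-A-BF)^{-1}E+D_2.
$$
Fix $\gamma>0$. We call $\Sigma$ {\em regular} if
\begin{itemize}
\item[(R1)] $\ker D_1=\{0\}$,
\item[(R2)] $D_2^*D_2<\gamma^2I$,
\item[(R3)] $\begin{bmatrix}A-i\omega I&B\\ C&D_1\end{bmatrix}$ is
injective for all $\omega\in\mR$.
\end{itemize}
Put $\calB=[B\;\;E]$, $D=[D_1\;\;D_2]$ and
$\calD=D^*D-\diag(0,\gamma^2I)$. By (R1) and (R2), $\calD$ is
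invertible. For Hermitian $P$, let
\begin{align*}
\Ric(P)&=A^*P+PA+C^*C-(\calB^*P+D^*C)^*\calD^{-1}(\calB^*P+D^*C),\\
\begin{bmatrix}F_P\\ K_P\end{bmatrix}&=-\calD^{-1}(\calB^*P+D^*C).
\end{align*}
The strict problem has the following classical solution
\cite[Theorem~3.1]{Sto}.

\begin{theorem}\label{classical}
A regular plant has a stabilizing feedback $F$ with
$\|G_F\|_\infty<\gamma$ if and only if $\Ric(P)=0$ has a solution
$P\geq0$ for which $A+BF_P+EK_P$ is stable. In this case $F_P$ is such
a feedback.
\end{theorem}

For a spatially invariant system \cite{BamPagDah}, the data are
functions of a spatial frequency, and membership of $F$ in a suitable
Banach algebra expresses the spatial decay of the controller. Building
on the linear quadratic case \cite{CurSas}, Sasane \cite{Sas} proved a
theorem which gives the following. If the data lie in a commutative
semisimple symmetric Banach algebra, and the plant is regular and the
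strict problem is solvable at every point of the maximal ideal space,
then $P$, and hence $F_P$, lies in the same algebra. There are
noncommutative results for the linear quadratic problem
\cite{Cur,MotSun}, and pointwise feasible strict linear matrix
inequalities depending continuously on parameters in a compact set
have polynomial solutions \cite{Bli,Gus}. All of these results use a
spectral gap or a strict inequality.

We ask whether the algebra also contains an {\em optimal} feedback,
that is, whether one may replace $<\gamma$ by $\leq\gamma$ in both the
hypothesis and the conclusion. Attainment of the optimum for a single
plant was studied by Scherer \cite{Sch}. Optimal feedbacks in closed
form, which inherit structure from the plant, were found for special
classes of plants in \cite{LidRan,BerPatRan}. We know of no general
answer to the question. It differs from the strict problem in two
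respects.
\begin{enumerate}
\item The Hamiltonian matrix may have imaginary eigenvalues, whose
number varies from point to point. So the implicit function theorem
used in \cite{CurSas,Sas} does not apply, and neither does the
analyticity theorem in \cite{RanRod}, where that number is constant.
\item Optimal feedbacks are far from unique. A singularity of the
Riccati solution therefore does not give a negative answer: one needs
an obstruction that applies to every optimal feedback.
\end{enumerate}

\begin{notation}
Throughout, $R$ is a commutative unital semisimple complex Banach
algebra with a symmetric involution. We identify its elements with
their Gelfand transforms. Thus $R$ is a point-separating subalgebra of
$C(M(R))$, closed under complex conjugation and under inversion of
functions without zeros.

A {\em weight} on $\mZ^d$ is a sequence $\alpha_k\geq1$ with
$\alpha_{-k}=\alpha_k$ and $\alpha_{k+l}\leq\alpha_k\alpha_l$. With
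$\mT=\mR/2\pi\mZ$, the algebra $W_\alpha(\mT^d)$ consists of the
functions $\sum f_ke^{ik\cdot\theta}$ with $\sum\alpha_k|f_k|<\infty$.
For $\alpha\equiv1$ we write $W(\mT^d)$. A plant on $\mT^d$ has
{\em finite range} if its entries are trigonometric polynomials.
\end{notation}

\begin{definition}
A feedback $F$ is {\em admissible} for a constant plant if it is
stabilizing and $\|G_F\|_\infty\leq\gamma$. Let $\mS$ be the set of
regular plants having an admissible feedback. A plant whose entries
are continuous functions on a compact space $\Omega$ is {\em pointwise
solvable} if all its values lie in $\mS$. A continuous matrix function
$F$ is {\em admissible} for such a plant if it is admissible at every
point of $\Omega$.
\end{definition}

For an admissible $F$ over $R$, the matrix $A+BF$ is exponentially
stable in the norm of $R^{n\times n}$, by compactness and
\cite[Proposition~1.7]{CurSas}. If a pointwise solvable plant is not
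covered by \cite{Sas}, then $\gamma$ cannot be improved at some point,
and the admissible feedbacks are precisely the optimal ones.

We have two main results. The first concerns arbitrary data from $R$.

\begin{theorem}\label{main1}
The following are equivalent:
\begin{enumerate}
\item Every pointwise solvable plant with entries in $R$ has an
admissible feedback with entries in $R$.
\item $R=C(M(R))$.
\end{enumerate}
\end{theorem}

The second says how much spatial decay can be guaranteed when the
plant itself has finite range.

\begin{theorem}\label{main2}
Let $\alpha$ be a weight on $\mZ^d$. Every pointwise solvable plant of
finite range on $\mT^d$ has an admissible feedback with entries in
$W_\alpha(\mT^d)$ if and only if $d=1$ and
\begin{equation}\label{BD}
\sum_{k=1}^\infty\frac{\log\alpha_k}{k^2}<\infty.
\end{equation}
More precisely:
\begin{enumerate}
\item If $d=1$ and \eqref{BD} holds, then for every pointwise solvable
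real analytic plant there is a $P\in W_\alpha(\mT)^{n\times n}$ with
$P>0$ and $\Ric(P)\leq0$ on $\mT$. The feedback $F_P$ is admissible
and has entries in $W_\alpha(\mT)$.
\item There is a pointwise solvable plant of finite range on $\mT$,
with $n=2$, which has no admissible feedback over any $W_\alpha(\mT)$
for which \eqref{BD} fails.
\item For $d\geq2$ there is a pointwise solvable plant of finite range
on $\mT^d$, with $n=35$ and $m=\ell=1$, which has no admissible
feedback over $W(\mT^d)$.
\end{enumerate}
\end{theorem}

The plants in (2) and (3) do have continuous admissible feedbacks, by
Theorem~\ref{main1}. For the strict problem, the
Gelfand--Raikov--Shilov condition $\lim_j\alpha_{jk}^{1/j}=1$
($k\in\mZ^d$) suffices in every dimension, since it makes
$W_\alpha(\mT^d)$ symmetric. At the optimum it has to be replaced by
the Beurling--Domar condition \eqref{BD} when $d=1$, and no condition
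on the weight suffices when $d\geq2$. The weight
$\alpha_k=\exp(|k|/\log(e+|k|))$ separates the two conditions.

Theorem~\ref{main1} is proved in Section~\ref{Proof}. The last part of
that proof follows the scheme of Katznelson's square root theorem
\cite{Kat}; see also \cite{BadCur}. In place of square roots we use
pairs of very close plants whose sets of admissible feedbacks are
comparatively far apart. Theorem~\ref{main2} is proved in
Section~\ref{Applications}.

\section{Proof of the first main result}\label{Proof}

Dividing $E$ and $D_2$ by $\gamma$, we assume from now on that
$\gamma=1$. We first treat constant plants, and then construct the
plants needed for the negative results.

For a regular plant, put
$$
A_0=A-\calB\calD^{-1}D^*C,\qquad Q=C^*C-C^*D\calD^{-1}D^*C,\qquad
S=-\calB\calD^{-1}\calB^*.
$$
Then $\Ric(P)=A_0^*P+PA_0+Q+PSP$ and $A+BF_P+EK_P=A_0+SP$. We call $P$
{\em semistabilizing} if the spectrum of $A_0+SP$ lies in the closed
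left half plane. The function
$$
h(x,p;u,w)=2\re p^*(Ax+Bu+Ew)+|Cx+D_1u+D_2w|^2-|w|^2
$$
is strictly convex in $u$ and strictly concave in $w$. For $p=Px$ its
stationary point is $(u,w)=(F_Px,K_Px)$, and
\begin{equation}\label{square}
h(x,Px;F_Px,w)=x^*\Ric(P)x-(w-K_Px)^*(I-D_2^*D_2)(w-K_Px).
\end{equation}
Taking $P=0$ and $w=0$, we see that $Q\geq0$, and that $Qx=0$ implies
$(C+D_1F_0)x=0$ and $K_0x=0$. In that case $A_0x=(A+BF_0)x$. Hence
(R3) gives
\begin{equation}\label{obs}
Qx=0,\quad A_0x=i\omega x,\quad\omega\in\mR
\qquad\Longrightarrow\qquad x=0.
\end{equation}
For $P>0$ and $X=P^{-1}$, the inequality $\Ric(P)\leq0$ is equivalent
to
\begin{equation}\label{dual}
A_0X+XA_0^*+XQX+S\leq0.
\end{equation}
Since $Q\geq0$, the Hermitian solutions of \eqref{dual} form a convex
set.

\begin{lemma}\label{adm}
Let $\Sigma$ be regular, $P\geq0$ and $\Ric(P)\leq0$. If $P$ is
positive definite or semistabilizing, then $F_P$ is admissible.
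\end{lemma}

\begin{proof}
Suppose that $(A+BF_P)x=\lambda x$ with $x\neq0$ and
$\re\lambda\geq0$. From \eqref{square} with $w=0$ we get
$(C+D_1F_P)x=0$, $K_Px=0$ and $(\re\lambda)\,x^*Px=0$. By (R3),
$\re\lambda>0$. So $Px=0$ and $(A_0+SP)x=\lambda x$, which contradicts
either hypothesis. Thus $F_P$ is stabilizing. For
$x=(i\omega I-A-BF_P)^{-1}Ew$, the left side of \eqref{square} equals
$|G_{F_P}(i\omega)w|^2-|w|^2$, and so $\|G_{F_P}\|_\infty\leq1$.
\end{proof}

\begin{lemma}\label{definite}
Let $\Sigma$ be regular, $\Ric(P)=0$ and $A_c=A_0+SP$. Let $\Pi$ be
the Riesz projection of $A_c$ for a set of eigenvalues in the open
left half plane, and let
$$
\Delta=\int_0^\infty\Pi^*e^{sA_c^*}e^{sA_c}\Pi\,ds.
$$
If $\epsilon>0$ and $\epsilon\|\Delta S\Delta\|\leq1$, then
$\Ric(P+\epsilon\Delta)\leq0$. If moreover $P\geq0$ and all the
remaining eigenvalues of $A_c$ are imaginary, then
$P+\epsilon\Delta>0$.
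\end{lemma}

\begin{proof}
We have $A_c^*\Delta+\Delta A_c=-\Pi^*\Pi$ and
$\Delta=\Delta\Pi=\Pi^*\Delta$. Therefore
$$
\Ric(P+\epsilon\Delta)=-\epsilon\,\Pi^*(I-\epsilon\Delta S\Delta)\Pi\leq0.
$$
If $Px=0$, then the Riccati equation gives first $Qx=0$ and then
$PA_0x=0$. So $\ker P$ is invariant under $A_0$, which agrees there
with $A_c$. Under the additional hypotheses,
$\ker(P+\epsilon\Delta)=\ker P\cap\ker\Pi$ is thus an $A_0$-invariant
subspace of $\ker Q$ with imaginary spectrum. It is zero by
\eqref{obs}.
\end{proof}

Equip $\mC^{2n}$ with the nondegenerate Hermitian form
$[(x,p),(\tilde x,\tilde p)]=i(\tilde x^*p-\tilde p^*x)$. A subspace
$\calL$ is {\em isotropic} if $\calL\subset\calL^\perp$, and
{\em Lagrangian} if $\calL=\calL^\perp$. Let
$$
H=\begin{bmatrix}A_0&S\\ -Q&-A_0^*\end{bmatrix}.
$$
Then $iH$ is self-adjoint for this form. Consequently, if
$V_-,V_0,V_+$ are the spectral subspaces of $H$ for the open left half
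plane, the imaginary axis and the open right half plane, then $V_0$ is
nondegenerate, $V_\pm$ are isotropic of equal dimension, and
$V_-^\perp=V_-\oplus V_0$. The graph $\{(x,Px):x\in\mC^n\}$ is an
$H$-invariant Lagrangian subspace exactly when $P=P^*$ and
$\Ric(P)=0$, and $H$ then acts on it as $A_0+SP$.

The next result is close to known facts on the optimal level
\cite{Sch} and on invariant Lagrangian subspaces
\cite{LanRod,FreMehXu}. We prove it in the form that we need.

\begin{proposition}\label{critical}
For $\Sigma\in\mS$, the equation $\Ric(P)=0$ has a semistabilizing
solution $P_\Sigma\geq0$. Its graph is the only $H$-invariant
Lagrangian subspace on which the spectrum of $H$ lies in the closed
left half plane. The map $\Sigma\mapsto P_\Sigma$ is continuous on
$\mS$.
\end{proposition}

\begin{proof}
{\em Existence.} Let $F$ be admissible. For $0<r<1$, replace $(E,D_2)$
by $(rE,rD_2)$ to obtain a plant $\Sigma_r$, with associated function
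$h_r$. Theorem~\ref{classical} provides a solution $P_r\geq0$ for
$\Sigma_r$. The same theorem for the closed loop plant without control
input (the strict bounded real lemma) provides a solution $Y_r\geq0$,
and \eqref{square} for that plant gives $h_r(x,Y_rx;Fx,w)\leq0$ for
all $x,w$.

Along some sequence $r\to1$, the graphs of the $Y_r$ converge in the
Grassmannian to a Lagrangian subspace $\calL$. It is invariant under
the Hamiltonian $H^F$ of the closed loop plant, with spectrum in the
closed left half plane. The upper right block of $H^F$ is
$E(I-D_2^*D_2)^{-1}E^*$. If $v=(0,p)\in\calL$, then $[H^Fv,v]=0$ gives
$E^*p=0$, and so $H^Fv=(0,-(A+BF)^*p)$. Thus
$\calL\cap(0\oplus\mC^n)$ is invariant with spectrum in the open right
half plane, and must be zero. Hence $\calL$ is a graph, and the $Y_r$
converge along our sequence.

We claim that $P_r\leq Y_r$. Let $(x,u,w,z)$ be the trajectory of
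$\Sigma_r$ from $x_0$ with $u=F_{P_r}x$ and $w=K_{P_r}x$. Let
$(\tilde x,\tilde u,w,\tilde z)$ be the trajectory from $x_0$ with the
same function $w$ and with $\tilde u=F\tilde x$. Both decay
exponentially. The function $p=P_rx$ satisfies $p'=-A^*p-C^*z$ and
$B^*p+D_1^*z=0$, whence $(p^*(\tilde x-x))'=-z^*(\tilde z-z)$. So $z$
is orthogonal to $\tilde z-z$ in $L^2(0,\infty)$. Integrating $h_r$
along the two trajectories, we obtain
$$
x_0^*P_rx_0=\|z\|_2^2-\|w\|_2^2\leq\|\tilde z\|_2^2-\|w\|_2^2
\leq x_0^*Y_rx_0.
$$
Thus a subsequence of the $P_r$ converges, and its limit is a
semistabilizing solution $P_\Sigma\geq0$.

{\em Uniqueness.} By Lemma~\ref{definite}, \eqref{dual} has a solution
$X>0$. Denote the left side of \eqref{dual} by $-\Gamma$. We show that
every invariant isotropic subspace $\calN\subset V_0$ lies in
$\{x=Xp\}$. Use the coordinates $(y,p)$ with $y=x-Xp$, in which the
form has the same expression. If
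$(\tilde y,\tilde p)=(H-i\omega I)(y,p)$ with $\omega$ real, then
$$
\tilde y=A_1y-\Gamma p,\qquad \tilde p=-Qy-A_1^*p,\qquad
\text{where } A_1=A_0+XQ-i\omega I.
$$
Suppose that $(y,p)\in\calN$ and $\tilde y=0$. Isotropy gives
$0=y^*\tilde p=-y^*Qy-p^*\Gamma p$. So $Qy=0$ and $\Gamma p=0$, hence
$A_0y=i\omega y$, and $y=0$ by \eqref{obs}. Induction along Jordan
chains shows that $y=0$ on all of $\calN$.

By counting dimensions, an invariant Lagrangian subspace with spectrum
in the closed left half plane has the form $V_-\oplus\calN$, where
$\calN\subset V_0$ and $\dim\calN=\frac12\dim V_0$. Since
$V_0\cap\{x=Xp\}$ is isotropic and contains $\calN$, it equals
$\calN$. This proves uniqueness.

{\em Continuity.} If $\Sigma_j\to\Sigma$ in $\mS$, then by uniqueness
every limit point of the graphs of the $P_{\Sigma_j}$ in the compact
Grassmannian is the graph of $P_\Sigma$.
\end{proof}

Our first construction turns an admissible feedback into a function
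that vanishes on a prescribed set. The least squares argument in its
proof is of the kind used for the lower bound in \cite{BerPatRan}.

\begin{lemma}\label{flat}
For $\beta\in\mR$ put
$$
A=\begin{bmatrix}-2&1\\ -1&-2\end{bmatrix},\qquad
S_\beta=\begin{bmatrix}4-\beta^2&2\beta\\ 2\beta&4-\beta^2\end{bmatrix},\qquad
X_\beta=\begin{bmatrix}2+\beta&0\\ 0&2-\beta\end{bmatrix}.
$$
Let $\Sigma^\beta$ be the plant with this $A$, with $B=2I-S_\beta/8$
and $E=2I+S_\beta/8$, and with output $z=(x,u)$. Then
$\Sigma^\beta\in\mS$ for all $\beta$. If $F$ is admissible for
$\Sigma^\beta$, then $FX_\beta+B$ is zero when $|\beta|<1$ and nonzero
when $\beta=2$.
\end{lemma}

\begin{proof}
The plant is regular, with $A_0=A$, $Q=I$ and $S=E^2-B^2=S_\beta$.
Direct calculation shows that $X_\beta$ gives equality in
\eqref{dual}. For $|\beta|\geq1$ so does
$$
(2+c)I+\frac1\beta\begin{bmatrix}1&-c\\ -c&-1\end{bmatrix},
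\qquad c=\sqrt{\beta^2-1},
$$
whose eigenvalues are $2+c\pm1$. Thus \eqref{dual} always has a
positive definite solution, and $\Sigma^\beta\in\mS$ by
Lemma~\ref{adm}. Since $S_\beta\leq5I$, the matrix $B$ is invertible.
As $X_2$ is singular, the assertion for $\beta=2$ follows.

Let $|\beta|<1$. Then $-(X_\beta+A^*)$ has the distinct eigenvalues
$\pm i\sqrt{1-\beta^2}$. Let $p$ be an eigenvector with eigenvalue
$i\omega$, and put $x=X_\beta p$, $u=-Bp$, $w=Ep$ and $z=(x,u)$. Then
$$
x=(i\omega I-A)^*p,\qquad (i\omega I-A)x=S_\beta p=Bu+Ew.
$$
Hence $|x|^2=p^*S_\beta p=|w|^2-|u|^2$, that is, $|z|=|w|$. Let
$\tilde x=(i\omega I-A-BF)^{-1}Ew$, $\tilde u=F\tilde x$ and
$\tilde z=(\tilde x,\tilde u)$. From
$(i\omega I-A)(\tilde x-x)=B(\tilde u-u)$ we get
$x^*(\tilde x-x)=-u^*(\tilde u-u)$. Therefore
$$
|G_F(i\omega)w|^2=|\tilde z|^2=|w|^2+|\tilde z-z|^2.
$$
Admissibility forces $\tilde z=z$, and so $FX_\beta p=-Bp$. The two
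eigenvectors span $\mC^2$.
\end{proof}

In the next two lemmas, either $\calA=R$ and $\Omega=M(R)$, or $\calA$
is the algebra of trigonometric polynomials on $\Omega=\mT^d$.

\begin{lemma}\label{model}
Let $\Phi(\omega)=\omega^{2n}+\sum_{k=0}^{n-1}\phi_k\omega^{2k}$ have
real-valued coefficients $\phi_k\in\calA$, and suppose that
$\Phi\geq0$ on $\Omega\times\mR$. Then there are a pointwise solvable
plant over $\calA$ with $n$ states and $m=\ell=1$, and an affine
bijection $F\mapsto q_F$ from $\mC^{1\times n}$ onto the monic
polynomials of degree $n$, such that at each point of $\Omega$
$$
F\text{ is admissible}\quad\Longleftrightarrow\quad
|q_F(\omega)|^2\leq2\Phi(\omega)\text{ for all }\omega\in\mR.
$$
\end{lemma}

\begin{proof}
For large $\kappa>0$, each function
$c_k=2\big(\binom nk\kappa^{2(n-k)}-\phi_k\big)$, $0\leq k<n$, is
strictly positive and is a finite sum of terms $|f|^2$ with
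$f\in\calA$. For $\calA=R$ one takes a square root by the holomorphic
functional calculus. For trigonometric polynomials one uses
$2+2\re(\zeta e^{ij\cdot\theta})=|1+\zeta e^{ij\cdot\theta}|^2$ for
$|\zeta|=1$. So there is a matrix $C_0$ over $\calA$ with
$C_0^*C_0=\diag(c_0,\dots,c_{n-1})$.

Let $a(s)=(s+\kappa)^n$ and $v(s)=(1,s,\dots,s^{n-1})^\top$. Take
$(A,E)$ in companion form, so that $(sI-A)^{-1}E=v(s)/a(s)$, and let
$B=E/\sqrt2$ and $z=(C_0x,u)$. This plant is regular. With
$g=Fv/\sqrt2$ we have
$$
\det(sI-A-BF)=a-g,\qquad
G_F=\frac1{a-g}\begin{bmatrix}C_0v\\ \sqrt2\,g\end{bmatrix}.
$$
At $s=i\omega$ we have $|C_0v|^2=2(|a|^2-\Phi)$. So the bound
$|G_F|\leq1$ reads
\begin{equation}\label{bound}
2(|a|^2-\Phi)+2|g|^2\leq|a-g|^2,
\end{equation}
which by the parallelogram law is $|a+g|^2\leq2\Phi$. Put
$q_F(\omega)=i^{-n}(a+g)(i\omega)$.

This inequality also implies stability. Indeed, $\Phi\leq|a|^2$, so
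$|a+g|\leq\sqrt2\,|a|$ on the imaginary axis, and hence in the closed
right half plane by the maximum principle. Thus $a-g=2a-(a+g)$ has no
zeros there. Finally, the plant is pointwise solvable because a
nonnegative monic polynomial of degree $2n$ equals $|q|^2$ on $\mR$
for some monic $q$ of degree $n$.
\end{proof}

The following lemma is the source of the obstructions in both
theorems. In it, a change of order $\xi^{36}$ in $\Phi$ forces a
change of order $\xi^2$ in every admissible feedback.

\begin{lemma}\label{gap}
Let $\xi\in\calA$ be real-valued with $|\xi|\leq1$, and let $\tau$ be
a real function on $U=\{\xi\neq0\}$. Suppose that for $k=2,3,4$, the
function $\xi^{36}\tau^k$ is the restriction of an element of $\calA$
that vanishes outside $\overline U$. Then there is a pointwise
solvable plant over $\calA$, with $n=35$ and $m=\ell=1$, having the
following property. For every admissible feedback $F$, some linear
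combination $f$ of $1$, $\xi^2$ and the entries of $F$ satisfies
$$
f=0\text{ on }\{\tau=0\},\qquad f=\xi^2\text{ on }\{\tau=1\}.
$$
\end{lemma}

\begin{proof}
Let $n=35$ and $g_1(\omega)=\prod_{j=1}^{17}(\omega^2-j^2)$. For
$\epsilon>0$, let $g_0$ be the polynomial part of the expansion of
$\omega g_1(\omega)(1+\epsilon^2\omega^{-2})^{1/2}$ at infinity. It is
real, odd and monic of degree $n$, and it tends to
$\omega g_1(\omega)$ as $\epsilon\to0$. Fix $\epsilon$ so small that
$g_0$ has $n$ distinct real zeros. The discarded part of the expansion
is $O(1/\omega)$, so the even polynomial
$g_2=(\omega^2+\epsilon^2)g_1^2-g_0^2$ has degree at most $n-1$. If
$b$ is the coefficient of $\omega^{n-3}$ in $g_1$, then the
coefficient of $\omega^{n-2}$ in $g_0$ is $b+\epsilon^2/2$.

Define polynomials in $\xi$ and $\omega$ by
$$
\Phi_0=\xi^{2n}g_0(\omega/\xi)^2,\qquad
\Phi_1=(\omega^2+\epsilon^2\xi^2)\,\xi^{2n-2}g_1(\omega/\xi)^2,\qquad
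\rho=\xi^{n-1}g_2(\omega/\xi).
$$
Then $\Phi_0,\Phi_1\geq0$ and $\Phi_1-\Phi_0=\xi^{36}\rho$. Choose $c$
with $2|\rho|\leq c(1+\omega^2)^{n-1}$ for $|\xi|\leq1$ and
$\omega\in\mR$. Put $\eta=3\tau^2-2\tau^3$ and
$$
\Phi=\Phi_0+\xi^{36}\eta\rho
+c\,\xi^{36}\tau^2(1-\tau)^2(1+\omega^2)^{n-1}.
$$
By hypothesis, this defines an even monic polynomial in $\omega$ of
degree $2n$ with real coefficients in $\calA$.

We check that $\Phi\geq0$. If $-\frac12\leq\tau\leq\frac32$, then
$0\leq\eta\leq1$ and $\Phi\geq(1-\eta)\Phi_0+\eta\Phi_1$. For other
$\tau$ we have $|\eta|\leq2\tau^2(1-\tau)^2$, and so $\Phi\geq\Phi_0$.
Thus $\Phi\geq0$ on $U$, and by continuity on $\overline U$. Outside
$\overline U$ we have $\Phi=\omega^{2n}$.

Take the plant given by Lemma~\ref{model}, let $F$ be admissible, and
let $e$ be the coefficient of $\omega^{n-2}$ in $q_F$. The polynomial
$q_F$ vanishes at all real zeros of $\Phi$. Where $\tau=0$, we have
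$\Phi=\Phi_0$, so $q_F=\xi^ng_0(\omega/\xi)$ and
$e=(b+\epsilon^2/2)\xi^2$. Where $\tau=1$, we have $\Phi=\Phi_1$, so
$q_F=(\omega+\zeta)\xi^{n-1}g_1(\omega/\xi)$ for some $\zeta\in\mC$.
Since $g_1$ is even, $e=b\xi^2$ there, whatever $\zeta$ is. We take
$f=2\epsilon^{-2}\big((b+\epsilon^2/2)\xi^2-e\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
If (2) holds, then by Proposition~\ref{critical} and Lemma~\ref{adm},
the feedback $F_P$ with $P(\varphi)=P_{\Sigma(\varphi)}$ is continuous
and admissible. Conversely, assume (1), and write $\Omega=M(R)$.

\smallskip
{\em Step 1: $R$ contains partitions of unity.} Let $K\subset\Omega$
be closed and $\varphi\notin K$. By the Stone--Weierstrass theorem,
there is a real $\beta\in R$ with $\beta(\varphi)=2$ and $|\beta|<1$
on $K$. Applying (1) to the plant $\Sigma^\beta$ of Lemma~\ref{flat},
we obtain an element of $R$ that vanishes on $K$ but not at $\varphi$.
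Forming the quotients $|f_j|^2/\sum_k|f_k|^2$ of finitely many such
elements, we get nonnegative partitions of unity in $R$ subordinate to
any open cover.

In particular, for disjoint compact sets $K_0,K_1$, the number
$$
N(K_0,K_1)=\inf\{\|f\|:f\in R\text{ real},\ f|_{K_0}=0,\ f|_{K_1}=1\}
$$
is finite. Call a compact set $L$ {\em tame} if $N$ is bounded on the
pairs contained in $L$. Let $Z$ be the set of points without a tame
neighbourhood.

\smallskip
{\em Step 2: $Z$ is finite.} Otherwise there are points
$\varphi_1,\varphi_2,\ldots\in Z$ with pairwise disjoint open
neighbourhoods $U_j$. Choose $\chi_j\in R$ supported in $U_j$, with
$0\leq\chi_j\leq1$ and $\chi_j=1$ on a compact neighbourhood $L_j$ of
$\varphi_j$. Since $L_j$ is not tame, it contains a pair
$K_0^j,K_1^j$ with
$$
N_j:=N(K_0^j,K_1^j)\geq(2^j\|\chi_j\|)^9.
$$
Let $\tau_j\in R$ be real, equal to $0$ on $K_0^j$ and to $1$ on
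$K_1^j$, with $\|\tau_j\|\leq2N_j$. Put $\xi_j=N_j^{-1/3}\chi_j$, so
that $\|\xi_j\|\leq N_j^{-2/9}$. The series $\xi=\sum_j\xi_j$ and
$\sum_j\xi_j^{36}\tau_j^k$, for $k=2,3,4$, converge in $R$. So
Lemma~\ref{gap} applies, with $\tau=\tau_j$ on $\{\xi_j\neq0\}$. By
(1), there is an $f\in R$ which, for every $j$, equals $0$ on $K_0^j$
and $N_j^{-2/3}$ on $K_1^j$. Then $N_j\leq N_j^{2/3}\|\re f\|$ for all
$j$, contradicting $N_j\to\infty$.

\smallskip
{\em Step 3: $R$ contains the space $\calJ$ of continuous functions
with support in $\Omega\setminus Z$.} Let $L$ be tame. There is a
constant $c$ such that any two disjoint compact subsets of $L$ are
mapped to $-1$ and $1$ by a real element of $R$ of norm at most $c$.
Approximating the Hahn decomposition of a real regular measure $\mu$
on $L$ by compact sets, we obtain
$$
\|\mu\|\leq\sup\Big\{\int f\,d\mu:f\in R\text{ real},\ \|f\|\leq c\Big\}.
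$$
So the restriction map from the real elements of $R$ to $C(L;\mR)$ has
an adjoint that is bounded below, and is therefore onto. A partition
of unity now gives $\calJ\subset R$.

\smallskip
{\em Step 4: if $g\geq0$ and $g^2,g^3\in R$, then $g\in R$.} Apply (1)
and Lemma~\ref{model} to
$$
\Phi=(\omega^2-g)^2(\omega^2+2g)=\omega^6-3g^2\omega^2+2g^3.
$$
At each point, $|q_F|^2\leq2\Phi$ forces $\omega^2-g$ to divide the
monic cubic $q_F$. So $-g$ is the coefficient of $\omega$ in $q_F$,
which lies in $R$.

\smallskip
{\em Step 5: conclusion.} For compact $L\subset\Omega\setminus Z$, let
$\nu(L)$ be the supremum of $\|g\|$ over all continuous $g$ supported
in $L$ with $|g|\leq1$. It is finite by Step~3 and the closed graph
theorem. Suppose that $\nu$ is unbounded. Given a compact
$L_0\subset\Omega\setminus Z$, take $\chi\in\calJ$ with
$0\leq\chi\leq1$ and $\chi=1$ near $L_0$. The splitting
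$g=\chi g+(1-\chi)g$ shows that $\nu$ is still unbounded on the sets
disjoint from $L_0$. Hence there are pairwise disjoint $L_j$ with
$\nu_j:=\nu(L_j)\geq8^j$. Splitting a function into four nonnegative
parts, we find $g_j$ supported in $L_j$ with $0\leq g_j\leq1$ and
$\|g_j\|\geq\nu_j/5$.

For $c\in\ell^\infty$, put $g_c=\sum_jc_j\nu_j^{-2/3}g_j$. Since
$\|g_j^k\|\leq\nu_j$, the series
$g_c^k=\sum_jc_j^k\nu_j^{-2k/3}g_j^k$ converges in $R$ for $k=2,3$. By
Step~4, $g_c\in R$ when all $c_j\geq0$, and hence for all $c$. By the
closed graph theorem, $c\mapsto g_c$ is bounded from $\ell^\infty$ to
$R$. But the image of the $j$th unit vector has norm at least
$\nu_j^{1/3}/5$, a contradiction.

So the norm of $R$ is equivalent to the supremum norm on $\calJ$, and
$R$ contains every continuous function vanishing on $Z$. Since $Z$ is
finite and $R$ is unital and separates points, $R=C(\Omega)$.
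\end{proof}

\section{Application to spatially invariant systems}\label{Applications}

The Fourier transform turns a spatially invariant system on $\mZ^d$
into a plant on $\mT^d$, and the Fourier coefficients of $F$ are the
gains between the sites \cite{BamPagDah}. To prove
Theorem~\ref{main2} we need two further results. The first is due to
Beurling and Domar \cite[Theorem~2.11]{Dom}.

\begin{proposition}\label{domar}
A weight $\alpha$ on $\mZ$ satisfies \eqref{BD} if and only if every
open arc contains the support of a nonzero function in
$W_\alpha(\mT)$.
\end{proposition}

The second replaces the implicit function theorem. It is an analogue,
for invariant subspaces, of the local sums of squares theorems for
polynomials with one analytic parameter in \cite{FerRuiSch,Mar}. The
use of the trace in its proof follows Milnor \cite{Mil}.

\begin{proposition}\label{lagrangian}
Let $T(t)$ be a real analytic family of matrices, self-adjoint for the
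form $[\cdot,\cdot]$ on $\mC^{2n}$. Suppose that $T(t)$ has an
invariant Lagrangian subspace for every small real $t$. Then, near
$t=0$, every real analytic family of invariant isotropic subspaces is
contained in a real analytic family of invariant Lagrangian subspaces.
\end{proposition}

\begin{proof}
Let $\mK$ be the field of germs of meromorphic functions at $t=0$,
with the involution that conjugates the Laurent coefficients. Extend
the form to $\mK^{2n}$. Let $\calN$ be a maximal $T$-invariant
isotropic $\mK$-subspace containing the given family. The space
$V=\calN^\perp/\calN$ inherits a nondegenerate form and a self-adjoint
operator, again denoted by $T$, and it has no nonzero invariant
isotropic subspace. We show that $V=0$.

Suppose not. Every invariant subspace $U\subset V$ is nondegenerate,
because $U\cap U^\perp$ is invariant and isotropic. So $U^\perp$ is an
invariant complement of $U$, and $T$ is semisimple on $V$. Let $f$ be
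a monic irreducible factor of its characteristic polynomial, and let
$U=\ker f(T)$. The adjoint of $f(T)$ on the nondegenerate space $U$ is
$\overline f(T)$, so $\overline f=f$. Thus the field $\mL=\mK[z]/(f)$
has an involution that extends the one on $\mK$ and fixes the class
$\lambda$ of $z$. Letting $\lambda$ act as $T$ makes $U$ an
$\mL$-vector space. The relation
$$
\Tr_{\mL/\mK}\big(a\langle u,v\rangle\big)=[au,v]\qquad(a\in\mL)
$$
defines an $\mL$-valued Hermitian form on $U$. If $u\neq0$, then
$\langle u,u\rangle\neq0$, since otherwise $\mL u$ would be invariant
and isotropic. Choose an orthogonal $\mL$-basis $u_1,\dots,u_r$ of
$U$, and put $d_j=\langle u_j,u_j\rangle$.

By Puiseux's theorem, $\mL$ is the field of meromorphic germs in a
variable $s$ with $s^e=t$, where $e=\deg f$. We have
$\overline s=\zeta s$ with $\zeta^e=1$. Replacing $s$ by
$\zeta^{1/2}s$, we arrange that $\overline s=s$ and $t=\pm s^e$. The
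involution of $\mL$ then conjugates the Laurent coefficients in $s$,
so that $\lambda(s)$ and the $d_j(s)$ have real coefficients.

Extend scalars from $\mK$ to $\mL$, and let
$\pi(z)=f(z)/((z-\lambda)f'(\lambda))=\sum_k\pi_kz^k$. On
$U\otimes_\mK\mL$, the operator $\sum_kT^k\otimes\pi_k$ is the
self-adjoint projection onto the eigenspace for $\lambda$. This
eigenspace has dimension $r$, and it is the whole root subspace for
$\lambda$ in $V\otimes_\mK\mL$. The projections $v_j$ of the vectors
$u_j\otimes1$ satisfy
$$
[v_j,v_l]=\sum_k\pi_k\Tr_{\mL/\mK}\big(\lambda^k\langle u_j,u_l\rangle\big)
=\sum_{\sigma\in\mathrm{Gal}(\mL/\mK)}\pi(\sigma\lambda)\,
\sigma\langle u_j,u_l\rangle=\langle u_j,u_l\rangle.
$$
After a choice of bases, these statements involve only finitely many
germs, so they can be evaluated at all small real $s\neq0$. We
conclude that $\lambda(s)$ is a real eigenvalue of the operator
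induced by $T(t)$ on $V(t)=\calN(t)^\perp/\calN(t)$, and that the form
on its root subspace has the Gram matrix $\diag(d_j(s))$.

If $\calL$ is an invariant Lagrangian subspace for $T(t)$, then the
image of $\calL\cap\calN(t)^\perp$ is an invariant Lagrangian subspace
of $V(t)$. It splits along the orthogonal decomposition of $V(t)$ into
the root subspace for $\lambda(s)$ and the sum of the other root
subspaces. Each summand therefore has signature zero. Hence
$\sum_j\sgn d_j(s)=0$ for small $s$ of either sign. It follows that
the signs of the leading coefficients sum to zero over the $d_j$ of
even order, and also over those of odd order. So some $d_j$ and $d_l$
have orders of the same parity and leading coefficients of opposite
signs. Then $-d_j/d_l=a^2$ with $a=\overline a\in\mL$, and
$\langle u_j+au_l,u_j+au_l\rangle=0$, a contradiction.

Thus $\calN=\calN^\perp$. The ring $\mC\{t\}$ of holomorphic germs is
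a principal ideal domain, so $\calN\cap\mC\{t\}^{2n}$ is a direct
summand of $\mC\{t\}^{2n}$. Hence $\calN$ has a holomorphic basis that
remains linearly independent at $t=0$. Invariance, isotropy and the
required inclusion hold for small real $t\neq0$, and at $t=0$ by
continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Since $W_\alpha(\mT^d)\subset W(\mT^d)$, it suffices to prove
(1)--(3).

\smallskip
(1) Fix $\theta_0\in\mT$. By Proposition~\ref{critical}, every
$H(\theta)$ has an invariant Lagrangian subspace. The space $V_-$ at
$\theta_0$ extends, by a Riesz projection, to an analytic family of
invariant isotropic subspaces. Proposition~\ref{lagrangian}, with
$T(t)=iH(\theta_0+t)$, enlarges it to an analytic family
$\calL(\theta)$ of invariant Lagrangian subspaces. As
$\calL(\theta_0)\subset V_-^\perp=V_-\oplus V_0$,
Proposition~\ref{critical} shows that $\calL(\theta_0)$ is the graph
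of $P_{\Sigma(\theta_0)}$. So near $\theta_0$, the space
$\calL(\theta)$ is the graph of an analytic Hermitian solution
$P_1(\theta)$ of the Riccati equation. This solution need not be
semistabilizing or nonnegative for $\theta\neq\theta_0$.

Apply Lemma~\ref{definite} to $P_1(\theta)$, where $\Pi(\theta)$ is
the analytic Riesz projection for the eigenvalues that lie in the open
left half plane at $\theta_0$. The integrand defining $\Delta(\theta)$
extends holomorphically to a complex neighbourhood of $\theta_0$ with
uniform exponential decay, so $\Delta$ is analytic. For a small fixed
$\epsilon>0$, we have $\Ric(P_1+\epsilon\Delta)\leq0$ near $\theta_0$,
and $P_1+\epsilon\Delta$ is positive definite at, and hence near,
$\theta_0$. Its inverse is an analytic positive definite solution of
\eqref{dual} near $\theta_0$.

We now patch these local solutions. Condition \eqref{BD} forces the
limit of $k^{-1}\log\alpha_k$ to be $0$, so $W_\alpha(\mT)$ is
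symmetric with maximal ideal space $\mT$ \cite[Example~4.1]{CurSas}.
By Proposition~\ref{domar} and translation invariance, it contains
nonnegative partitions of unity subordinate to any open cover, as in
Step~1 above.

Every function $g$ that is analytic near $\theta_0$ agrees near
$\theta_0$ with an element of $W_\alpha(\mT)$. Indeed, write
$g(\theta)=G(\sin(\theta-\theta_0))$ with $G$ holomorphic near $0$.
Take $\chi\in W_\alpha(\mT)$ with $0\leq\chi\leq1$, equal to $1$ near
$\theta_0$ and supported in a sufficiently small arc. Then
$G(\chi(\theta)\sin(\theta-\theta_0))$ belongs to $W_\alpha(\mT)$ by
the holomorphic functional calculus. In particular, a partition of
unity shows that the entries of the plant lie in $W_\alpha(\mT)$.

We obtain a finite open cover $(U_j)$ of $\mT$ and matrices $X_j$ over
$W_\alpha(\mT)$ such that $X_j$ is a positive definite solution of
\eqref{dual} on $U_j$. Let $(\chi_j)$ be a subordinate nonnegative
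partition of unity in $W_\alpha(\mT)$. By convexity,
$X=\sum_j\chi_jX_j$ is a positive definite solution of \eqref{dual} on
all of $\mT$. So $P=X^{-1}$ satisfies $\Ric(P)\leq0$, both $P$ and
$F_P$ have entries in $W_\alpha(\mT)$, and $F_P$ is admissible by
Lemma~\ref{adm}.

\smallskip
(2) Take the plant of Lemma~\ref{flat} with
$\beta(\theta)=\frac12(1+\cos\theta)^2$. Here $\beta(0)=2$, and
$\{\beta\geq1\}$ is a compact subset of $(-\pi/2,\pi/2)$. Suppose that
$F$ is admissible with entries in $W_\alpha(\mT)$. Then some entry $f$
of $FX_\beta+B$ is a nonzero element of $W_\alpha(\mT)$ supported in
$(-\pi/2,\pi/2)$. Let $[a,b]$ be the smallest interval containing its
support, and choose $a'$ near $a$ and $b'$ near $b$ at which
$f\neq0$. The function $f(\theta+a')f(\theta+b')$ belongs to
$W_\alpha(\mT)$, is nonzero at $0$, and is supported in the
arbitrarily short interval $[a-a',b-b']$. By translation invariance
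and Proposition~\ref{domar}, \eqref{BD} holds.

\smallskip
(3) Setting $\theta_3=\dots=\theta_d=0$ maps $W(\mT^d)$ into
$W(\mT^2)$, so it is enough to treat $d=2$. Apply Lemma~\ref{gap} with
$$
\xi=\sin\theta_1,\qquad
\tau=\frac{\sin\theta_2-\sin^2\theta_1}{\sin^9\theta_1}.
$$
Its hypotheses hold, since $\xi^{36}\tau^k$ is a trigonometric
polynomial for $k=2,3,4$ and $\{\xi\neq0\}$ is dense. Suppose that the
resulting plant has an admissible feedback over $W(\mT^2)$. Put
$\psi_j(t)=\arcsin(\sin^2t+j\sin^9t)$ for $j=0,1$. Then there is an
$f\in W(\mT^2)$ such that, for small $t>0$,
\begin{equation}\label{curves}
f(t,\psi_0(t))=0,\qquad f(t,\psi_1(t))=\sin^2t.
\end{equation}

We now use the fact that averages of absolutely convergent Fourier
series over curved sets have additional smoothness, as in Schwartz's
counterexample to spectral synthesis \cite{Schw}. For small $r>0$, let
$$
\Lambda_r(g)=\int_r^{2r}\big(g(t,\psi_1(t))-g(t,\psi_0(t))\big)\,dt.
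$$
For small $t>0$ we have $|\psi_1-\psi_0|\leq2t^9$ and $\psi_j''\geq1$.
Let $g=e^{i(k\theta_1+l\theta_2)}$. The first bound gives
$|\Lambda_r(g)|\leq c|l|r^{10}$. Van der Corput's lemma
\cite[Chapter~VIII, Proposition~2]{Ste} states that
$|\int_Ie^{i\phi}|\leq8\mu^{-1/2}$ for a smooth real phase with
$|\phi''|\geq\mu>0$ on the interval $I$. So the second bound gives
$|\Lambda_r(g)|\leq c|l|^{-1/2}$ for $l\neq0$. Here $c$ is independent
of $k$, $l$ and $r$. Combining the two estimates with the exponents
$\frac13$ and $\frac23$, we get $|\Lambda_r(g)|\leq c\,r^{10/3}$ for
every character $g$. Hence
$$
|\Lambda_r(f)|\leq c\,r^{10/3}\|f\|_{W(\mT^2)}.
$$
But by \eqref{curves}, $\Lambda_r(f)=\int_r^{2r}\sin^2t\,dt$ is
asymptotic to $\frac73r^3$ as $r\to0$. This contradiction completes
the proof.
\end{proof}

\begin{remark}
In part (1), the Riccati inequality cannot be replaced by the Riccati
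equation. Take $n=1$, $A=-1$, $z=(x,u)$, $B=1-S/4$ and $E=1+S/4$,
where $S=1-\frac14(1-\cos\theta)$. This plant is pointwise solvable,
since $X=1$ satisfies \eqref{dual}. The equation $\Ric(P)=0$ says that
$(P^{-1}-1)^2=\frac14(1-\cos\theta)$, which has no continuously
differentiable solution on $\mT$.
\end{remark}

\begin{remark}
For the plant in part (3), the theorem of \cite{Sas} gives a feedback
over $W(\mT^2)$ at every level $\gamma>1$. However such feedbacks are
chosen, their Wiener norms tend to infinity as $\gamma\downarrow1$.
Otherwise a subsequence would converge coefficientwise, and weakly in
$L^2$, to some $F$ over $W(\mT^2)$. At level $\gamma$, the norm
constraint is \eqref{bound} with the right side multiplied by
$\gamma^2$. For $\gamma^2<2$ it defines a closed convex subset of
$L^2$. So the continuous function $F$ would satisfy it for every
$\gamma>1$, hence for $\gamma=1$, and $F$ would be admissible by
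Lemma~\ref{model}.
\end{remark}

\end{document}
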